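# A QP-FREE CONSTRAINED NEWTON-TYPE METHOD REVISITED: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method of Kanzow and Qi for the Karush-Kuhn-Tucker system of a variational inequality. Their main theorem asserts that, if the iterates accumulate at a strongly regular solution, then they converge to it superlinearly and eventually take only fast steps. We show that: (a) the assertions on the rate and on the fast steps are false, even for a strongly monotone affine problem in one variable, (b) they hold if and only if infinitely many fast steps occur, and (c) after a change of one reference value in the acceptance test, the entire theorem holds under its original assumptions. Subsequential convergence to stationary points, and convergence of the whole sequence to a strongly regular accumulation point, hold with or without this change. Both versions of the method are covered by one short proof based on two lemmas.

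**Key Words:** Variational inequality problem, semismooth Newton method, active set, global convergence, superlinear convergence, strong regularity, counterexample.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, and let $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. The *variational inequality problem* asks for a point $x^*$ in $X:=\{x \mid h(x)=0,\ g(x)\ge0\}$ with $F(x^*)^T(x-x^*)\ge 0$ for all $x\in X$. Its *Karush-Kuhn-Tucker (KKT) points* are the solutions $w=(x,y,z)$ of
$$L(w):=F(x)+\nabla h(x)y-\nabla g(x)z=0,\qquad h(x)=0,\qquad g(x)\ge0,\ \ z\ge0,\ \ z^Tg(x)=0 .$$
With Fischer's function [8] $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$, they are exactly the zeros of
$$\Phi(w):=\big(L(w),\,h(x),\,\varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big).$$
Facchinei et al. [6] proposed to find them by solving
$$\min\ \Psi(w):=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad w\in\Omega:=\{(x,y,z)\mid z\ge0\}. \tag{1}$$

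Kanzow and Qi [11] designed a feasible method for (1) that needs one linear system per iteration. It tries a *fast step* and, if this does not reduce $\Psi$ enough, takes a *safe step* with a line search. They prove that every accumulation point is stationary for (1) [11, Theorem 4.2]. Their main result [11, Theorem 5.10] makes four claims about a run that accumulates at a strongly regular KKT point:

(a) the whole sequence converges to this point;

(b) all but finitely many steps are fast;

(c) the convergence is Q-superlinear;

(d) it is Q-quadratic if the highest derivatives of the data are locally Lipschitz and the regularization is of order $\|\Phi\|$.

This theorem cannot be proved as stated, because **claims (b), (c) and (d) are false**. For every choice of the parameters, we exhibit an open set of starting points from which the method takes only safe steps and converges no faster than linearly.

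We therefore prove the following instead. For the original method, global convergence and (a) hold as stated, and (b)–(d) hold if infinitely many steps are fast. This proviso is necessary for both (b) and (c). If the fast step is compared with the value of $\Psi$ after the *last fast step*, in place of the current value, then global convergence is retained and (a)–(d) hold with no proviso. The linear system, the search directions and the line search are unchanged.

Two lemmas replace the fourteen auxiliary results of [11, Sections 3–5]. The first gives a uniform decrease of $\Psi$ near a nonstationary point. It yields well-definedness and global convergence together, without passing to the limit in the linear systems. The second describes one iteration near a strongly regular KKT point. We need neither the Moré–Sorensen lemma [12] nor Clarke's inverse function theorem, both of which are used in [11].

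Several ingredients are known. The active set identification is due to Facchinei, Fischer and Kanzow [5], and our error identity refines a calculation in [11, Lemma 5.9]. The modified acceptance test was used for a different Newton method by Xiao et al. [16]. The uniform decrease and trapping arguments follow classical patterns for gradient methods, cf. Bertsekas [1, Section 1.2]. For related feasible or active set methods, see [3, 7, 10, 15]; these papers treat other algorithms. We are not aware of another analysis of the method in [11], or of an earlier report of the error. All our statements about [11] refer to its revised preprint of November 10, 1997.

Section 2 collects the facts about $\Phi$ that we use. Section 3 states both versions of the method and shows that they are well-defined. Global and local convergence are treated in Sections 4 and 5. Section 6 contains the counterexample, and Section 7 some closing comments.

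As to notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The set $\mathcal J:=\{n+p+1,\dots,n+p+m\}$ indexes the $z$-part of $w$. For $J\subseteq\mathcal J$, the complement $\bar J$ is taken in $\{1,\dots,n+p+m\}$. We write $w_J$ for a subvector and $H_{\cdot J}$ for the corresponding columns of a matrix.

## 2 Mathematical Background

The map $\Phi$ is locally Lipschitz. Hence its generalized Jacobian $\partial\Phi$ has nonempty values, is locally bounded and has a closed graph [2, Proposition 2.6.2].

A KKT point is *strongly regular* [14] if the KKT system, linearized at this point, has a locally unique solution for every small perturbation of its right-hand side, and this solution is Lipschitz in the perturbation.

We use three standard facts, which are also taken from the literature in [11]. None of them involves the algorithm. For (a) and (c) see [4]; statement (b) expresses the semismoothness of $\Phi$, see [4, 9, 13].

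**Proposition 2.1**

*(a) $\Psi$ is of class $C^1$, and $\nabla\Psi(w)=H^T\Phi(w)$ for every $H\in\partial\Phi(w)$.*

*(b) If $w^*$ is a KKT point, then, uniformly in $H\in\partial\Phi(w)$,*
$$\|\Phi(w)-H(w-w^*)\|=o(\|w-w^*\|)\quad\text{as } w\to w^* .$$
*If $F'$, $h''$ and $g''$ are locally Lipschitz, the left-hand side is $O(\|w-w^*\|^2)$.*

*(c) If $w^*$ is a strongly regular KKT point, every matrix in $\partial\Phi(w^*)$ is nonsingular.*

To measure stationarity, define a continuous map $\pi$ by
$$\pi_j(w):=\min\{w_j,[\nabla\Psi(w)]_j\}\quad(j\in\mathcal J),\qquad \pi_j(w):=[\nabla\Psi(w)]_j\quad(j\notin\mathcal J).$$
A point $w\in\Omega$ is stationary for (1) exactly when $\pi(w)=0$. In particular, $\Psi$ is positive at every nonstationary point of $\Omega$.

## 3 Statement of Algorithm

Let $\rho:\mathbb R\to[0,\infty)$ be a continuous function that vanishes at $0$ and nowhere else. With rule (O) in the last step, the following is the original Algorithm 3.1 of [11], with termination tolerance zero as in the analysis given there. Rule (M) is the modification.

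**Algorithm 3.1**

**(S.0)** Choose $w^0\in\Omega$, $\sigma,\beta,\gamma\in(0,1)$ and $c,\delta>0$. Put $\Delta(w):=\min\{\delta,c\sqrt{\|\Phi(w)\|}\}$, $R_0:=\Psi(w^0)$ and $k:=0$.

**(S.1)** Let $J_k:=\{j\in\mathcal J\mid w^k_j\le\Delta(w^k)\}$.

**(S.2)** Let $q^k:=\nabla\Psi(w^k)$, $v^k_{J_k}:=\min\{w^k_{J_k},q^k_{J_k}\}$ and $v^k_{\bar J_k}:=q^k_{\bar J_k}$. If $v^k=0$, stop.

**(S.3)** Select $H_k\in\partial\Phi(w^k)$, put $A_k:=(H_k)_{\cdot\bar J_k}$, and solve
$$M_k\,d^k_{\bar J_k}=-q^k_{\bar J_k},\qquad\text{where } M_k:=A_k^TA_k+\rho(\Psi(w^k))I. \tag{2}$$

**(S.4)** Put $d^k_{J_k}:=-w^k_{J_k}$, $\tilde d^k_{J_k}:=-v^k_{J_k}$ and $\tilde d^k_{\bar J_k}:=d^k_{\bar J_k}$. Let $\tau_k$ be the largest $\tau\in[0,1]$ with $w^k_j+\tau d^k_j\ge0$ for all $j\in\mathcal J\setminus J_k$.

**(S.5)** If
$$\Psi(w^k+\tau_kd^k)\le\gamma R_k, \tag{3}$$
take the *fast step* $w^{k+1}:=w^k+\tau_kd^k$. Otherwise take the *safe step* $w^{k+1}:=w^k+\tau_kt_k\tilde d^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
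$$\Psi(w^k+\tau_kt\,\tilde d^k)\le(1-\sigma\tau_kt^2)\Psi(w^k). \tag{4}$$

**(S.6)** After a fast step, put $R_{k+1}:=\Psi(w^{k+1})$. After a safe step, put
$$R_{k+1}:=\Psi(w^{k+1})\quad\text{under rule (O)},\qquad R_{k+1}:=R_k\quad\text{under rule (M)}.$$
Increase $k$ by one and return to (S.1).

One rule is fixed for the entire run. Statements that mention neither rule apply to both.

The quantities in (S.1)–(S.4) depend only on $w=w^k\in\Omega$ and $H=H_k$, so we drop the index $k$ when discussing a single iteration. For $a\ge0$ and $b\in\mathbb R$ we have $|\min\{a,b\}|\le|b|$ and $b\min\{a,b\}\ge\min\{a,b\}^2$. Applied componentwise, this gives
$$\|\pi(w)\|\le\|v\|\le\|q\|\qquad\text{and}\qquad q_J^Tv_J\ge\|v_J\|^2. \tag{5}$$

Our first lemma shows that safe steps reduce $\Psi$ by a fixed factor near any nonstationary point.

**Lemma 3.2** *Let $\bar w\in\Omega$ be nonstationary for (1). There are a neighbourhood $U$ of $\bar w$ and a number $\theta\in(0,1)$ such that, for all $w\in U\cap\Omega$ and $H\in\partial\Phi(w)$, system (2) is uniquely solvable, the line search (4) terminates, and its stepsize $t$ satisfies*
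$$\Psi(w+\tau t\tilde d)\le\theta\,\Psi(w).$$

**Proof.** Let $U$ be a compact ball around $\bar w$ on which neither $\pi$ nor $\Psi$ vanishes. All bounds below are uniform in $w\in U\cap\Omega$ and $H\in\partial\Phi(w)$.

The functions $\|\pi\|$, $\rho\circ\Psi$ and $\Delta$ are bounded away from zero on $U$, and $H$ is bounded. Hence $M$ is positive definite, and $M$, $M^{-1}$ and $\tilde d$ are bounded. Since $w_j>\Delta(w)$ for $j\in\mathcal J\setminus J$, it follows that $\tau\ge\underline\tau$ for a constant $\underline\tau>0$. By (2) and (5), there is a constant $\eta>0$ with
$$-q^T\tilde d=q_J^Tv_J+v_{\bar J}^TM^{-1}v_{\bar J}\ \ge\ \frac{\|\pi(w)\|^2}{\max\{1,\|M\|\}}\ \ge\ 2\eta .$$
As $\nabla\Psi$ is uniformly continuous on bounded sets, there is a constant $\bar t\in(0,1]$ with
$$\Psi(w+s\tilde d)\le\Psi(w)-\eta s\qquad\text{for } 0\le s\le\bar t .$$
Decrease $\bar t$ so that $\sigma\bar t\,\Psi\le\eta$ on $U$. Taking $s=\tau t$, we see that every $t\in(0,\bar t\,]$ satisfies (4). The line search thus ends with $t\ge\beta\bar t$, and $\theta:=1-\sigma\underline\tau(\beta\bar t)^2$ has the required property. $\square$

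**Theorem 3.3** *Algorithm 3.1 is well-defined, its iterates lie in $\Omega$, and it stops at $w^k$ if and only if $w^k$ is stationary for (1).*

**Proof.** Let $w\in\Omega$ be the current iterate. If $v=0$, then $\pi(w)=0$ by (5). If $\pi(w)=0$, then $q_j=0$ for $j\in\mathcal J\setminus J$ because $w_j>0$, and so $v=0$.

If the algorithm does not stop, Lemma 3.2 with $\bar w=w$ shows that the next iterate exists. Its components in $\mathcal J\setminus J$ are nonnegative by the choice of $\tau$. Those in $J$ are nonnegative because $d_J,\tilde d_J\ge-w_J$ and the stepsizes are at most one. $\square$

In Sections 4 and 5, as in [11], we consider runs that do not stop. Thus $\Psi(w^k)>0$ for all $k$.

## 4 Global Convergence

Under either rule, induction gives $\Psi(w^k)\le R_k$ and $R_{k+1}\le R_k$, with $R_{k+1}\le\gamma R_k$ after a fast step. If infinitely many steps are fast, it follows that $\Psi(w^k)\to0$. Otherwise $\{\Psi(w^k)\}$ is eventually decreasing by (4). In both cases this sequence converges, so
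$$\Psi(w^k)\to\Psi(\bar w)\quad\text{for every accumulation point $\bar w$ of }\{w^k\}. \tag{6}$$

**Theorem 4.1** *All accumulation points of a sequence generated by Algorithm 3.1 are stationary for (1).*

**Proof.** Suppose that an accumulation point $\bar w\in\Omega$ is not stationary. Then $\Psi(w^k)\to\Psi(\bar w)>0$, so only finitely many steps are fast. By Lemma 3.2, $\Psi(w^{k+1})\le\theta\Psi(w^k)$ for infinitely many $k$. In the limit, $\Psi(\bar w)\le\theta\Psi(\bar w)$, a contradiction. $\square$

## 5 Local Convergence

Given a KKT point $w^*$, we write
$$J_*:=\{j\in\mathcal J\mid w_j^*=0\},\qquad e:=w-w^*,\qquad e^k:=w^k-w^* .$$
Our second lemma concerns a single iteration.

**Lemma 5.1** *Let $w^*$ be a strongly regular KKT point. There are $r,C>0$ such that, for all $w\in\Omega$ with $\|e\|\le r$ and all $H\in\partial\Phi(w)$:*

*(a) $C^{-1}\|e\|\le\|\Phi(w)\|\le C\|e\|$;*

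*(b) $J=J_*$, $\ \max\{\|d\|,\|\tilde d\|\}\le C\|e\|$ and $\tau=1$;*

*(c) $\|e+d\|\le C\big(\|w_{J_*}\|+\|\Phi(w)-He\|+\rho(\Psi(w))\|e\|\big)$.*

**Proof.** Near $w^*$ the matrices $H$ are bounded, and there is a constant $\kappa>0$ with $\|Hu\|\ge\kappa\|u\|$ for all $u$. Indeed, otherwise the closed graph of $\partial\Phi$ would yield a singular element of $\partial\Phi(w^*)$, contrary to Proposition 2.1 (c). Since $\Phi(w)=He+o(\|e\|)$, we obtain (a). Since $A$ consists of columns of $H$, we also obtain $\|M^{-1}\|\le\kappa^{-2}$.

Let $w\to w^*$. By (a), $\Delta(w)\to0$ and eventually $\Delta(w)\ge\|e\|$. We have $w_j\le\|e\|$ for $j\in J_*$, and $w_j\to w_j^*>0$ for $j\in\mathcal J\setminus J_*$. Hence $J=J_*$ near $w^*$, and $d_J=-w_J=-e_J$. Moreover, $\|v\|\le\|q\|=\|H^T\Phi(w)\|=O(\|e\|)$, so $d$ and $\tilde d$ are $O(\|e\|)$. Consequently $w_j+d_j\to w^*_j>0$ for $j\in\mathcal J\setminus J_*$, which gives $\tau=1$ near $w^*$. This proves (b).

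Finally, $(e+d)_J=0$. From $Md_{\bar J}=-A^T\Phi(w)$ and $Ae_{\bar J}=He-H_{\cdot J}w_J$ we get
$$M(e+d)_{\bar J}=-A^TH_{\cdot J}\,w_J-A^T\big(\Phi(w)-He\big)+\rho(\Psi(w))\,e_{\bar J}. \tag{7}$$
As $M^{-1}$ and $H$ are bounded, (c) follows. $\square$

Because of the term $\|w_{J_*}\|$ in (c), a first fast step need not reduce the error. It does, however, set $w_{J_*}$ to zero, and this makes the next fast step succeed. We can now prove the main result.

**Theorem 5.2** *Let $\{w^k\}$ be generated by Algorithm 3.1, and let a strongly regular KKT point $w^*$ be one of its accumulation points. Then:*

*(a) $w^k\to w^*$.*

*Suppose further that rule (M) is used, or that rule (O) is used and infinitely many steps are fast. Then:*

*(b) All but finitely many steps are fast.*

*(c) $\|w^{k+1}-w^*\|=o(\|w^k-w^*\|)$.*

*(d) If $F'$, $h''$, $g''$ are locally Lipschitz and $\rho(\Psi(w^k))=O(\sqrt{\Psi(w^k)})$, then $\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^2)$.*

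**Proof.** Take $r$ and $C$ from Lemma 5.1 and put $r':=r/(1+C)$. By (6), $\Phi(w^k)\to0$. So there is an index $k_0$ with $\|e^{k_0}\|\le r'$ and $C\|\Phi(w^k)\|\le r'$ for all $k\ge k_0$. If $k\ge k_0$ and $\|e^k\|\le r'$, then $\|e^{k+1}\|\le r$ by Lemma 5.1 (b). Lemma 5.1 (a) improves this to
$$\|e^{k+1}\|\le C\|\Phi(w^{k+1})\|\le r'.$$
By induction, these inequalities hold for all $k\ge k_0$, and (a) follows.

In particular, $d^k\to0$, and $J_k=J_*$ and $\tau_k=1$ for large $k$. Under rule (M), infinitely many steps must be fast: otherwise the right-hand side of (3) would eventually be a positive constant while the left-hand side tends to zero, and (3) would hold for all large $k$. Thus, in both cases of the theorem, the set
$$K:=\{k\ge1\mid\text{the step from $w^{k-1}$ to $w^k$ is fast}\}$$
is infinite. For large $k\in K$ we have $w^k_{J_*}=0$, so Lemma 5.1 (c) and Proposition 2.1 (b) give
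$$\|e^k+d^k\|\le C\big(\|\Phi(w^k)-H_ke^k\|+\rho(\Psi(w^k))\|e^k\|\big)=o(\|e^k\|). \tag{8}$$
By Lemma 5.1 (a), $\Psi(w^k+d^k)=o(\Psi(w^k))$ along $K$. Since $\Psi(w^k)\le R_k$, test (3) holds for all large $k\in K$, that is, $k+1\in K$. Hence $K$ contains all large integers, which is (b).

Now $e^{k+1}=e^k+d^k$ for large $k$, and (8) is (c). Under the assumptions of (d), $\rho(\Psi(w^k))=O(\|e^k\|)$ by Lemma 5.1 (a), so the middle expression in (8) is $O(\|e^k\|^2)$ by Proposition 2.1 (b). $\square$

The convergence proof is complete. We add that the extra hypothesis for rule (O) cannot be weakened. It is obviously necessary for (b), and the next result shows that it is necessary for (c).

**Proposition 5.3** *If a sequence generated by Algorithm 3.1 converges Q-superlinearly to a strongly regular KKT point, then all but finitely many steps are fast.*

**Proof.** Let $k$ be large, so that $J_k=J_*$ and $\tau_k=1$. If step $k$ is fast, or safe with $t_k=1$, then $e^k+d^k$ vanishes on $J_*$ and agrees with $e^{k+1}$ elsewhere. Hence $\|e^k+d^k\|\le\|e^{k+1}\|$.

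Otherwise $t_k\le\beta$, so $w^{k+1}_{J_*}\ge(1-\beta)w^k_{J_*}\ge0$. Then $\|w^k_{J_*}\|\le\|e^{k+1}\|/(1-\beta)$, and we insert this bound in Lemma 5.1 (c).

In both cases $\|e^k+d^k\|=o(\|e^k\|)$. By Lemma 5.1 (a), test (3) holds for all large $k$. $\square$

## 6 A Counterexample

We now show that the original method may never take a fast step.

**Example 6.1** Let $n=m=1$, $p=0$, $F(x)=x$ and $g(x)=x/2$. Then
$$\Phi(x,z)=\big(x-z/2,\ \varphi(x/2,z)\big).$$
The KKT system coincides with its linearization. For every $(u_1,u_2)\in\mathbb R^2$, the perturbed system
$$x-z/2=u_1,\qquad x/2\ge u_2,\quad z\ge0,\quad z(x/2-u_2)=0$$
has the unique solution $x=\max\{u_1,2u_2\}$, $z=2(x-u_1)$, which is Lipschitz in $(u_1,u_2)$. So $w^*=(0,0)$ is the only KKT point, and it is strongly regular.

Given any parameters and any function $\rho$ admitted in Section 3, choose $\bar z>0$ so small that $\bar z\le\min\{\delta,c^2/8\}$ and $\rho\le1/4$ on $[0,\bar z^2]$. Consider the convex set
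$$T:=\{(x,z)\mid 0<z\le\bar z,\ \ 3z/8\le x\le z/2\}.$$
For the parameter values of [11, Section 6], one may take $\bar z=1/8$.

**Theorem 6.2** *Apply Algorithm 3.1 with rule (O) to Example 6.1, starting at any $w^0\in T$. Then the algorithm does not stop, every step is safe, $w^k\to w^*$, and*
$$\|w^{k+1}-w^*\|\ge\tfrac45\|w^k-w^*\|\qquad\text{for all }k.$$

**Proof.** Let $w=(x,z)\in T$ and $s:=x/(2z)\in[3/16,1/4]$. The map $\Phi$ is smooth near $w$, with Jacobian
$$H=\begin{pmatrix}1&-1/2\\-a/2&-b\end{pmatrix},\qquad a:=1-\frac{s}{\sqrt{1+s^2}}\in\Big[\frac34,1\Big],\qquad b:=1-\frac1{\sqrt{1+s^2}}\in\Big(0,\frac1{32}\Big].$$
Put $f:=-\varphi(x/2,z)$. Positive homogeneity gives $f=ax/2+bz\ge z/8$, and the definition of $\varphi$ gives $f\le x/2\le z/4$. Since also $0\le z/2-x\le z/8$, we have
$$z/8\le\|\Phi(w)\|\le\sqrt5\,z/8<3z/8. \tag{9}$$
By the choice of $\bar z$, this implies $z\le\Delta(w)$ and $\mu:=\rho(\Psi(w))\le1/4$. Hence $J=\mathcal J=\{2\}$ and $\tau=1$.

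The gradient $q=H^T\Phi(w)$ has the components
$$q_1=(1+a^2/4)\,x-(1-ab)\,z/2,\qquad q_2=\tfrac12(z/2-x)+bf .$$
Thus $0<q_2\le z/16+z/128<z/10$. So $v_2=q_2\neq0$, and $w$ is not stationary. The point $(\tilde x,\tilde z):=w+\tilde d$ is given by
$$\tilde x=\frac{\mu x+(1-ab)\,z/2}{\mu+1+a^2/4},\qquad \tilde z=z-q_2 .$$
The bounds on $x$, $a$, $b$, $\mu$ and $q_2$ yield
$$\frac38\le\frac{3\mu/8+31/64}{\mu+5/4}\le\frac{\tilde x}{z}\le\frac{\mu/2+1/2}{\mu+73/64}\le\frac9{20},\qquad \frac9{10}\le\frac{\tilde z}{z}\le1. \tag{10}$$

The fast trial point is $w+d=(\tilde x,0)$, and $\Phi(\tilde x,0)=(\tilde x,0)$. By (9) and (10),
$$\|\Phi(w+d)\|=\tilde x\ge 3z/8>\|\Phi(w)\|,$$
so rule (O) rejects it. Also, (10) gives $3\tilde z/8\le\tilde x\le\tilde z/2$ and $0<\tilde z\le\bar z$, that is, $w+\tilde d\in T$. Whatever stepsize $t\in(0,1]$ the line search returns, the next iterate $w+t\tilde d$ lies in $T$ by convexity, and its second component is at least $9z/10$.

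By induction, the run is infinite, stays in $T$ and consists of safe steps. The closure of $T$ is the compact set $T\cup\{w^*\}$, and $T$ contains no stationary point. Theorem 4.1 therefore shows that $w^k\to w^*=0$. Finally,
$$\|w^{k+1}\|\ge z^{k+1}\ge\tfrac9{10}z^k\ge\tfrac9{10}\cdot\tfrac2{\sqrt5}\,\|w^k\|\ge\tfrac45\|w^k\|. \qquad\square$$

The data of Example 6.1 are affine, and we may take $\rho(s)=\sqrt{|s|}$. All assumptions of [11, Theorem 5.10] are then satisfied, while its conclusions (b), (c) and (d) fail.

## 7 Final Remarks

The error in [11] lies in the proof of its Lemma 5.9. There the term $A^TH_{\cdot J}w_J$ of our identity (7) is removed by using $w_j^{k+1}=w_j^k+\tau_kd_j^k=0$ for $j\in J_*$. This presupposes that step $k$ is fast, although the lemma is afterwards used to prove that fast steps occur. In Example 6.1 the lemma itself fails, since $\|w+d-w^*\|\ge3z/8$ on $T$ by (10).

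Rule (M) supplies the missing fast step at no extra cost per iteration. The iterates remain feasible, and one linear system of reduced dimension is solved per step. The values $\Psi(w^k)$ need no longer decrease monotonically, but they stay below the nonincreasing bound $R_k\le\Psi(w^0)$. We have not compared the two rules numerically.
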